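# Approximating Minimum Cost Labeling and Multiway Cut to Within Their Integrality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimum cost labeling problems with a fixed finite set of labels and a fixed finite set of clause types, of any arity. Every clause type must have positive cost whenever its variables disagree. At least one type, on two or more variables, must be free whenever they agree. The class contains metric labeling and 0-extension for any fixed metric, as well as forest harvesting with several treatments.

For each such problem and each ε > 0 we prove that there is a deterministic polynomial time (α+ε)-approximation algorithm, where α is the integrality gap of the basic linear programming relaxation. The algorithm uses a finite table, depending only on the problem and on ε, whose existence we prove nonconstructively. For multiway cut, and for its hypergraph versions of bounded rank, we obtain the same guarantee in expected polynomial time when the number of terminals is part of the input. Under the Unique Games Conjecture, the ratio for multiway cut is best possible up to ε.

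## 1 Introduction

An instance of a labeling problem consists of variables, each of which is to receive a label from a finite set A, and of clauses with non-negative weights. Following Hochbaum and Pathria [HP00] we call a clause type a *genclause*. Here this is any function c: A^r → ℚ≥0. The objective is to minimize the weighted sum of the clause costs.

In [HP00] there are two labels and two variables per clause. Their minimum cost forest harvesting problem charges for adjacent cells that are treated differently, and is solved by a minimum cut. They also ask about clauses on more variables. With three treatments the harvesting problem is already NP-hard [DJP+94]. We ask how well problems of this kind can be approximated, for any number of labels and any arity.

A genclause is *separating* if it is positive on every nonconstant tuple. In particular, every unary genclause is separating. A *cut genclause* is a separating genclause with r ≥ 2 that vanishes on all constant tuples. A *labeling language* Γ consists of:

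- a set A of d labels;
- a finite set of separating genclauses, at least one of which is a cut genclause;
- a family 𝓛 of nonempty subsets of A, the *lists*, that contains A and is closed under nonempty intersection.

In an instance of *MIN LABEL(Γ)* each variable must take its label from a prescribed list in 𝓛. Each clause applies a genclause to a tuple of variables, with repetitions allowed. Table 1 gives examples.

**Table 1.** Some labeling languages.

| Problem | Genclauses | Lists other than A |
|---|---|---|
| Forest harvesting, two treatments | a ⊕ b, a, ā | none |
| Multiway cut | [a ≠ b] | singletons |
| 0-extension, fixed metric | the distance | singletons |
| Metric labeling, fixed metric | the distance, unary costs | all |
| Hypergraph multiway cut | [not all equal] | singletons |
| Hypergraph multiway partition | number of distinct labels, if at least 2 | singletons |

Let Δ be the simplex of probability distributions on A. For x = (x₁,…,x_r) ∈ Δ^r, let ĉ(x) be the least expected value of c over distributions on A^r with marginals x₁,…,x_r. The basic relaxation is

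$$
\text{(LP)}\qquad \min \sum_{\text{clauses}} w\,\hat c(p_{v_1},\dots,p_{v_r})\quad\text{subject to } p_v\in\Delta \text{ supported on the list of } v .
$$

Its integrality gap α = α(Γ) is the least number with OPT ≤ α·LP on every instance. It is finite (Section 2.1).

**Theorem 1** *For every labeling language Γ and every ε > 0 there is a deterministic polynomial time algorithm for MIN LABEL(Γ) that returns a labeling of cost at most (α(Γ)+ε)·LP.*

Matching lower bounds are known under the Unique Games Conjecture. Manokaran, Naor, Raghavendra and Schwartz [MNRS08] proved that it is then NP-hard to beat the integrality gap for multiway cut, 0-extension and metric labeling. Ene, Vondrák and Wu [EVW13] proved the same for every finite set of genclauses that contains [a ≠ b]. A proof of the conjecture has been announced [Ope26]. Our algorithms do not depend on it.

What has been missing is the algorithm. The conference version of [EVW13] gave a general rounding procedure that was claimed to match the gap, but the claim was retracted in 2015 (see [DKM18]). The question is recorded as open in [DHL25].

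A rounding distribution that attains the gap exists by duality. This was shown by Karger, Klein, Stein, Thorup and Young [KKS+04] for multiway cut, and by Dalmau, Krokhin and Manokaran [DKM18] in general. It is an infinite object, and the proof gives no way to sample it. One can instead merge variables with nearly equal fractional values and search exhaustively, as in [RS09, KMTV11]. For labeling problems the error bound of that method is proportional to the total weight, which may be far larger than the optimum.

Theorem 1 establishes the retracted guarantee for labeling languages. It does not cover genclauses that vanish on a nonconstant tuple.

In Section 2 we collect the known facts that we use. In Section 3 we prove Theorem 1. In Section 4 we give applications, and remove the bound on the number of terminals in multiway cut.

## 2 The Relaxation and Its Ideal Rounding

We write |·| for the maximum norm. Let 1/κ be the least positive value of a genclause in Γ, and let c_max be the largest value. Put Z_c = {a : c(a,…,a) = 0}.

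For nonempty U ⊆ A, let F_U be the face of Δ spanned by U. Let A_U be the intersection of all lists and all sets Z_c that contain U. A random labeling of points of Δ is *admissible* if each point p almost surely receives a label in A_{supp p}.

### 2.1 Properties of the relaxation

**Lemma 1** *Let c be a genclause of Γ, let x ∈ Δ^r, and let λ = ĉ(x).*

*(a) |ĉ(x) − ĉ(x′)| ≤ c_max Σ_i ‖x_i − x′_i‖₁ for all x′ ∈ Δ^r.*

*(b) |x_i − x_j| ≤ ½‖x_i − x_j‖₁ ≤ κλ, and x₁(A∖Z_c) ≤ κλ.*

*(c) Let U ⊆ Z_c, let o, z ∈ F_U and let R > 0. Suppose that the points x\*_i = z + R(x_i − o) lie in Δ, and that x\*₁(a) ≥ κRλ for all a ∈ U. Then ĉ(x\*) ≤ Rλ.*

**PROOF.** Let μ be an optimal distribution for x. For (a), couple each coordinate optimally with its new marginal. For (b), note that μ gives the tuples of positive cost a total mass of at most κλ.

For (c), let D(q) be the distribution that gives mass q(a) to (a,…,a). Put μ\* = D(z) + R(μ − D(o)). This has marginals x\* and cost Rλ. It equals Rμ except on the tuples (a,…,a) with a ∈ U. On such a tuple it is at least x\*₁(a) − κRλ ≥ 0. ∎

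The rounding of Kleinberg and Tardos [KT02] gives p the label a with probability p(a), and separates p from q with probability at most ‖p − q‖₁. By Lemma 1(b) its expected cost on x is at most (2r+1)κc_max·ĉ(x). So α is finite, with a bound that does not involve d.

The next lemma is the duality argument of [KKS+04, DKM18].

**Lemma 2** *There is a jointly measurable, admissible random labeling g of Δ such that, for all genclauses c, tuples x and points p, q,*

$$
\mathbb E\,c(g(x))\le \alpha\,\hat c(x),\qquad \Pr[g(p)\ne g(q)]\le \alpha\kappa c_{\max}\|p-q\|_1. \tag{1}
$$

**PROOF.** Let X be a finite set of rational points, and give each point the smallest list that contains its support. Suppose that no distribution on labelings respecting these lists satisfies the first inequality for all tuples from X. A separating hyperplane then gives non-negative clause weights for which OPT > α·LP, a contradiction. By compactness one distribution works for all rational points.

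Applying the first inequality to (p,…,p) gives admissibility. Applying it to a cut genclause and the tuple (p,q,…,q) gives the second inequality.

For arbitrary p, round p to multiples of 2^{−n} without enlarging its support. By the Borel–Cantelli lemma the labels of these points are almost surely eventually constant. Let g(p) be that label, or a fixed label if there is no limit. Both inequalities pass to the limit by Lemma 1(a). ∎

We fix g from now on, and call it the *ideal rounding*.

### 2.2 Results on partitions of finite perimeter

A labeling of ℝ^m is *flat* if it is constant, or if it has one label on each side of a hyperplane. Consider a measurable partition of an open set Ω ⊆ ℝ^m into at most d parts. Let ν be the sum of the perimeter measures of the parts. We use three standard facts (see [AFP00], Chapter 3 and Theorem 4.17).

(P1) Up to a constant factor, ν(Ω) is bounded by the sum over the coordinate vectors v of liminf_{t↓0} V(tv)/t. Here V(tv) is the volume of the set of z such that z and z+tv lie in Ω and in different parts.

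(P2) *Relative isoperimetric inequality.* Let B ⊆ Ω be an open cube of side t. If the largest part misses a fraction b > 0 of B, then b^{(m−1)/m} t^{m−1} ≤ Cν(B), where C depends only on m and d.

(P3) *De Giorgi's theorem, for partitions.* Suppose ν(Ω) < ∞. Then at ν-almost every point the magnifications of the partition converge, locally in L¹, to a flat labeling.

## 3 Approximation Algorithm for *MIN LABEL*

We approximate g by a rounding with a finite description. Inside a face of Δ we replace the boundaries between the labels by flat pieces. This is not enough near the face. There g may use labels of very small probability in thin wedges along these boundaries, and the wedges affect the ratio at every scale. We fill them with reduced copies of g, all taken from one fixed range of scales.

The following definition says which roundings we can compute. For p ∈ Δ let ℓ(p) = 1 + log₂(1/p_min), where p_min is the least positive coordinate of p. A *scheme* on K ⊆ Δ is a random labeling p ↦ Φ(ι,ω,p) with these properties:

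- ι is a random variable with finitely many values, which may depend on g.
- ω is uniform in a cube [0,1]^D and is independent of (g,ι).
- Φ is computed by a program that reads ι, and that has access to (p,ω) only through sign tests of affine functions with rational coefficients. It makes O(ℓ(p)) tests and runs in time polynomial in ℓ(p).

### 3.1 Flattening the rounding on a face

Fix U ⊆ A and ρ > 0, and let m = |U| − 1. Identify the affine hull of F_U with ℝ^m by dropping one coordinate a_U ∈ U. Let Q be the set of points of F_U whose U-coordinates are all at least ρ/2.

Fix a rational η with 0 < η ≤ ρ/(8d). Let ξ = η(u′ − u″), where u′ and u″ are independent and uniform in [0,1]^m. For m ≥ 1 the vector ξ has a bounded Lipschitz density φ.

**Lemma 3** *Let N ≥ 1 and δ > 0. For every sufficiently small rational s > 0 there is a scheme h on Q, with labels in A_U and with u′, u″ among the coordinates of ω, such that the following hold.*

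*(a) Pr[h(q) ≠ g(q+ξ)] ≤ δs for every q ∈ Q.*

*(b) Let P be a tuple of at most N vectors in [−1,1]^m and let 0 < σ ≤ s. Suppose that o and the points of o+σP lie in Q. Then for every nonconstant tuple of labels π,*

$$
\left|\frac{\Pr[h(o+\sigma P)=\pi]}{\sigma}-\frac{\Pr[g(o+\xi+sP)=\pi]}{s}\right|\le\delta .
$$

**PROOF.** If m = 0, let h be the label of the vertex under g. Assume m ≥ 1. Constants in this proof may depend on Γ, ρ, η and N.

Let Ω be the set of points of F_U whose U-coordinates all exceed ρ/4. By (1), (P1) and Fatou's lemma, the partition of Ω by g satisfies Eν(Ω) < ∞. Almost surely its labels lie in A_U almost everywhere.

Write s = θt, where θ ≤ 1 is a small rational chosen below. A *node* n ∈ tℤ^m has an *outer cube* B_n = n + (−3t,3t)^m and an *inner cube* n + [−2t,2t]^m. We use only nodes with B_n ⊆ Ω. For small t these include all nodes that occur below.

*Choice of the flat pieces.* Take a finite list of rational flat labelings of the standard cube, with labels in A_U. Choose it to contain the constants, and to approximate every such flat labeling up to a fraction β of the volume. Scale the list to B_n, and let f_n be its member closest to g on B_n.

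Let e_n be the fraction of B_n on which f_n ≠ g. Let b_n ≥ e_n be the same fraction for the best constant. By (P2),

$$
t^{m-1}\sum_n e_n\le C\sum_n e_n^{1/m}\,\nu(B_n)=C\int\sum_{n:\,y\in B_n}e_n^{1/m}\,d\nu(y).
$$

The integrand is bounded. By (P3), its upper limit as t → 0 is at most Cβ^{1/m} at ν-almost every y. So the expectation of the left side can be made arbitrarily small by choosing first β and then t small.

Call a point z *spoiled* if f_n(z) ≠ g(z) for some node n whose inner cube contains z. Since φ is bounded, we get for every q

$$
\Pr[q+\xi\text{ is spoiled}]\le\beta' t, \tag{2}
$$

where β′ is as small as we wish.

Call n *active* if f_n is nonconstant on the inner cube. Then both labels of f_n occupy at least a fixed fraction of B_n. Also, f_n differs from a constant on a fraction at most 2b_n. Hence b_n is bounded below, and (P2) shows that the expected number of active nodes is at most Ct^{1−m}.

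*The scheme.* Let u be uniform in [0,1]^m, and let n(z) = t⌊z/t+u⌋ coordinatewise. Define

$$
h(q)=f_{n(q+\xi)}(q+\xi).
$$

This is a scheme with ι = (f_n)_n, and it makes a bounded number of tests. Part (a) follows from (2) once β′ ≤ δθ.

For (b), put z = o+ξ and X_σ = f_{n(z)}(z+σP). Given g and ξ, a point of z+σP has a node other than n(z) with probability at most mσ/t. This affects its label only if the point is spoiled. Therefore

$$
\Pr[h(o+\sigma P)\ne X_\sigma]\le Nm\beta'\sigma,\qquad \Pr[g(z+sP)\ne X_s]\le N\beta' s/\theta. \tag{3}
$$

Given g, we have

$$
\Pr[X_\sigma=\pi]=\sum_{n\text{ active}}\int W_n(y)\,\mathbf 1[f_n(y+\sigma P)=\pi]\,dy,\qquad W_n(y)=\varphi(y-o)\prod_i\Big(1-\frac{|y_i-n_i|}{t}\Big)_+ .
$$

The tuple π is nonconstant. So the condition f_n(y+σP) = π says that the signed distance from y to the hyperplane of f_n lies in σI_n, where I_n ⊆ [−√m,√m] is an interval that does not depend on σ.

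Let J_n(v) be the integral of W_n over the parallel hyperplane at signed distance v. The term of node n, divided by σ, equals ∫_{I_n} J_n(σv) dv. The function W_n has Lipschitz constant C/t and support of diameter Ct. Hence J_n has Lipschitz constant Ct^{m−2}.

Replacing σ by s therefore changes this term by at most Cst^{m−2}. Summing over the active nodes and taking expectations gives

$$
\big|\Pr[X_\sigma=\pi]/\sigma-\Pr[X_s=\pi]/s\big|\le C\theta .
$$

Choose θ with Cθ ≤ δ/2, and then choose β′ small enough in (3). ∎

### 3.2 Extending the rounding away from a face

Let K_j(ρ) be the set of points of Δ that have at least j coordinates of size at least ρ.

**Theorem 2** *For 1 ≤ j ≤ d+1 and all ρ, ε > 0 there is an admissible scheme g′ on K_j(ρ) such that*

*(i) Pr[g′(p) ≠ g(p)] ≤ ε for every p ∈ K_j(ρ);*

*(ii) E c(g′(x)) ≤ (α+ε)ĉ(x) for every genclause c and every tuple x from K_j(ρ).*

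Since K₁(1/d) = Δ, the case j = 1 gives a scheme on the whole simplex.

**PROOF.** We use downward induction on j. The set K_{d+1}(ρ) is empty. Let j ≤ d, and assume that ρ is rational. From here on, C denotes constants that depend only on Γ and ρ.

The *height* H(p) is the (j+1)st largest coordinate of p, or 0 if j = d. If p ∈ K_j(ρ) and H(p) < ρ, then exactly j coordinates of p are at least ρ. Call this set of labels U. The *foot* p̄ ∈ F_U is obtained by moving all mass outside U to a_U. Thus |p − p̄| ≤ dH(p). The construction below is carried out for each U of size j.

*Parameters.* Let η be small, with 1/η an integer. Put

$$
L=\eta^{-2},\qquad \zeta=\eta\,2^{-2L}/L,\qquad P=\zeta\mathbb Z^m\cap[-1,1]^m,\qquad \gamma=\zeta\,d^{-|P|},\qquad \delta=\eta\gamma .
$$

Apply Lemma 3 with N at least |P| and at least every arity in Γ. We obtain s ≤ η, the same for all U, and the scheme h. By (1) and Lemma 3, using part (b) at distances up to s and part (a) beyond,

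$$
\Pr[h(q)\ne h(q')]\le C|q-q'|. \tag{4}
$$

By induction there is a scheme g⁺ = Φ⁺(ι⁺,ω⁺,·) on K_{j+1}(ζs) that satisfies (i) and (ii) with error ζs. Its extra randomness is taken to be independent of ξ and of the other shifts used by h.

*Layers and blocks.* We choose the following *seam parameters* independently of each other and of everything else:

- τ′ is uniform in [ρ/4, ρ/2].
- τ = 2^{−i}(1+u₀)s/L, where i is uniform in {1,…,L} and u₀ is uniform in [0,1].
- u₁ is uniform in [0,1]^m.

For n ≥ 0, *layer* n consists of the points with τ2^{−L(n+1)} < H(p) ≤ τ2^{−Ln}. Its scale is σ_n = s2^{−Ln}. We have ζs ≤ ητ, and every point of layer n satisfies

$$
\zeta\sigma_n\le\eta H(p),\qquad H(p)\le\sigma_n/L. \tag{5}
$$

The *anchor* of such a point is o = (σ_n/2)⌊2p̄/σ_n + u₁⌋. The points with a common layer and a common anchor form a *block*. The *pattern* of the block is the tuple π = h(o+σ_nP).

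*Stored samples.* Let [·] denote rounding down to a fixed fine rational lattice. For an anchor o put z = [[o]+ξ] and

$$
q_o(\pi)=\Pr[g(z+sP)=\pi]/s .
$$

Both [o] and z have finitely many possible values. By (1) and Lemma 3(b), the lattice can be chosen so fine that, for every nonconstant π,

$$
\big|\Pr[h(o+\sigma_nP)=\pi]/\sigma_n-q_o(\pi)\big|\le2\delta .
$$

Call a nonconstant π *frequent* if q_o(π) ≥ γ, and *rare* otherwise. Then

$$
\Pr[\text{the pattern is rare}]\le3\zeta\sigma_n, \tag{6}
$$

and for every frequent π,

$$
\Pr[\text{the pattern is }\pi]\le(1+2\eta)\,\frac{\sigma_n}{s}\,\Pr[g(z+sP)=\pi]. \tag{7}
$$

For each value of [o] and each frequent π, draw one pair (z\*,ι\*) from the law of (z,ι⁺) conditioned on g(z+sP) = π. These finitely many pairs are drawn independently of everything else.

*Definition of g′.*

1. If H(p) > τ′, put g′(p) = g⁺(p).
2. If τ < H(p) ≤ τ′, put g′(p) = g⁺(p+ξ).
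3. If p lies in a block whose pattern is frequent, put g′(p) = Φ⁺(ι\*, ω⁺, z\* + (s/σ_n)(p − o)).
4. If p lies in a block whose pattern is constant or rare, put g′(p) = h(o).
5. If H(p) = 0, put g′(p) = h(p).

By (5), for small η every point passed to Φ⁺ lies in K_{j+1}(ζs). It also has the same support as p. The labels of h lie in A_U ⊆ A_{supp p}. Hence g′ is admissible.

The layer and the anchor are found with O(ℓ(p)) tests, and the pattern with O(1) tests. There is at most one call to Φ⁺. It is made at an affine image of (p,ω) for which ℓ is at most ℓ(p) + O(1). Hence g′ is a scheme.

*Comparison with the foot.* We claim that for every p with H(p) < ρ, and for all values of the seam parameters,

$$
\Pr[g'(p)\ne h(\bar p)]\le C\,H(p). \tag{8}
$$

This is trivial under rule 5. It is also trivial under rule 1, where H(p) > ρ/4.

Under rule 2, pass from g⁺(p+ξ) to g(p+ξ), then to g(p̄+ξ), and then to h(p̄). The three errors are at most ζs, CH(p) and δs, and we have δs ≤ ζs ≤ H(p).

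In a block, choose v ∈ P with o+σ_nv within Cζσ_n of p̄. By (4) and (5) it suffices to compare g′(p) with the entry π(v) of the pattern. They agree if π is constant. Rare patterns are covered by (5) and (6). By (7), frequent patterns contribute at most

$$
2\,\frac{\sigma_n}{s}\Pr\Big[g^+\big(z+\tfrac{s}{\sigma_n}(p-o)\big)\ne g(z+sv)\Big]\le 2\,\frac{\sigma_n}{s}\Big(\zeta s+C\frac{s}{\sigma_n}H(p)\Big)\le CH(p).
$$

This proves (8).

We next show that

$$
\Pr[g'(p)\ne g(p)]\le C\eta. \tag{9}
$$

Above height τ this follows from (1) and the choice of g⁺. At heights up to τ ≤ η it follows from (8), Lemma 3(a) and (1).

*The cost of a tuple.* Let λ = ĉ(x). We show that E c(g′(x)) ≤ (α+Cη)λ. Three cases are immediate:

- If λ = 0, the points coincide and are supported in Z_c. The cost is zero by admissibility.
- If (κ+1)λ ≥ ρ/4, the bound follows from (1) and (9).
- If all heights exceed ρ/2, then g′ = g⁺ on x.

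In the remaining case, Lemma 1(b) shows that all points have height less than ρ, that they have the same set U, and that U ⊆ Z_c. So the cost is zero whenever all points receive one and the same label of h. In each use of Lemma 1(c) below we have x\*₁(a) ≥ ρ/2 ≥ κRĉ for a ∈ U, provided that η is small.

Call x_i *high* if H(x_i) ≥ ηλ, and *low* otherwise. By (8), a low point receives the label h(x̄_i) except with probability Cηλ.

*Case 1: all points are low.* Replace x by the tuple x̄ of feet. This changes both the expected cost and ĉ by at most Cηλ. Let σ ≤ κλ be the diameter of x̄ in ℝ^m. If σ = 0, the cost of h(x̄) is zero.

If σ > s, then Lemma 3(a), (1) and Lemma 1(c) with R = 1 give

$$
\mathbb E\,c(h(\bar x))\le\alpha\,\hat c(\bar x+\xi)+C\delta s\le\alpha\,\hat c(\bar x)+C\eta\lambda .
$$

If 0 < σ ≤ s, take o = x̄₁ and R = s/σ. By Lemma 1(a) we have ĉ(x̄) ≤ Cσ, so Rĉ(x̄) ≤ Cs. Now Lemma 3(b), (1) and Lemma 1(c) give

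$$
\mathbb E\,c(h(\bar x))\le R^{-1}\,\mathbb E\,c\big(g(o+\xi+R(\bar x-o))\big)+C\delta\sigma\le\alpha\,\hat c(\bar x)+C\eta\lambda .
$$

*Case 2: some point is high.* Let Y ≥ ηλ be the least height of a high point. All heights are at most Y+κλ. If there is also a low point, then all heights are at most (κ+1)λ < ρ/4.

Call the seam parameters *bad* if the high points are neither all above height τ nor all in one block. We first bound the probability of this event.

The random heights τ2^{−Ln}, n ≥ 0, have total density at most 2/(Lv) at height v. So one of them separates two high points with probability at most 2κλ/(LY). If all high points lie in layer n, their anchors differ with probability at most Cλ/σ_n, which is at most Cλ/(LY) by (5).

For any seam parameters, (4) and (8) show that all points receive the label h(x̄₁) except with probability C(Y+λ) ≤ CY/η. Bad parameters therefore contribute at most

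$$
\frac{C\lambda}{LY}\cdot\frac{CY}{\eta}\le C\eta\lambda
$$

to the expected cost. Two possibilities remain.

*Case 2a: all high points lie above τ.* Suppose first that there is no low point. Unless τ′ separates the heights, the labels are g⁺(x) or g⁺(x+ξ). By induction and Lemma 1(c), each has expected cost at most (α+η)λ. The height τ′ separates the points with probability at most Cλ. In that event the labels differ from g⁺(x) with probability at most Cη. This adds Cηλ.

Suppose now that there is a low point. Then rule 2 applies to all high points, and δs ≤ ζs ≤ ητ ≤ Cηλ. By the choice of g⁺, Lemma 3(a) and (1), the labels equal g(x+ξ) except with probability Cηλ. The labels g(x+ξ) have expected cost at most αλ.

*Case 2b: all high points lie in one block.* Let the block have layer n and anchor o. By (5) we have λ ≤ Y/η ≤ ησ_n. So all feet lie in o + σ_n[−1,1]^m.

If there is a low point, then (5) also gives

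$$
\zeta\sigma_n\le\eta Y\le C\eta\lambda. \tag{10}
$$

Move each low point to a point of o+σ_nP nearest to its foot, and label it by the pattern. Call the resulting tuple x̃. By (4), (10) and Lemma 1(a), this changes both the expected cost and ĉ by at most Cηλ.

A constant pattern gives cost zero. A rare pattern gives cost zero if there is no low point. Otherwise rare patterns contribute at most Cηλ, by (6) and (10).

Put R = s/σ_n and x\* = z + R(x̃ − o). Since Rλ ≤ ηs, Lemma 1(c) gives ĉ(x\*) ≤ Rĉ(x̃). By (7), frequent patterns contribute at most (1+2η)/R times the expected cost of x\*. In that cost the images of the high points are labeled by g⁺, and the other points by g.

If there is no low point, the expected cost of x\* is at most (α+η)Rĉ(x̃) by induction. Otherwise we replace g⁺ by g and obtain the bound αRĉ(x̃) + Cζs. Here ζs/R = ζσ_n ≤ Cηλ by (10). In both cases the contribution is at most (α+Cη)λ.

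This proves the bound on the cost. The constant C does not depend on η, so we finish by choosing η with Cη ≤ ε. ∎

### 3.3 The algorithm

**PROOF of Theorem 1.** Assume ε ≤ 1, and take the scheme Φ of Theorem 2 on Δ. Solve (LP) and let v be its value.

If v = 0, give each variable the first label in the support of its point. By Lemma 1(b) this has cost zero.

Otherwise fix an integer M > 2(α+1), and reduce every weight above κMv to κMv. Round the points to multiples of 1/T without enlarging their supports. By Lemma 1(a), some T that is linear in the number of clauses keeps the fractional cost, with the reduced weights, at most (1+ε)v.

Every point now has ℓ(p) = O(log T). For each point and each value of ι, run the program for Φ on all possible sequences of test answers, within its bounds on tests and time. This lists polynomially many hyperplanes in the space of ω.

The dimension D is fixed. So the hyperplanes cut the cube into polynomially many open cells, and we can find a rational point in each cell in polynomial time [EOS86]. For fixed ι, the labeling is constant on each cell.

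Evaluate the labeling for each value of ι and each cell. Return the one that respects the lists and is cheapest under the reduced weights. By Theorem 2 its reduced cost is at most (α+ε)(1+ε)v < Mv. A clause whose weight was reduced would contribute at least Mv if its cost were positive. So the reduced cost is the true cost. Rescaling ε finishes the proof. ∎

## 4 Applications

### 4.1 Forest harvesting with several treatments

Suppose that each cell of a forest receives one of d treatments, for instance a harvest period. A fixed rational table m(a,b) gives the charge for a border between treatments a and b. We require only that m(a,a) = 0 and that m(a,b) > 0 for a ≠ b. The table need not be symmetric or satisfy the triangle inequality.

**Problem Name:** *Minimum Cost Forest Harvesting with Table m*

**Instance:** *A directed graph G = (V,E), a weight w_ij ≥ 0 for each arc, and for each cell i a set of permitted treatments with costs w_i(a) ≥ 0.*

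**Optimization Problem:** *Choose permitted treatments a_i that minimize*

$$
\sum_{i\in V}w_i(a_i)+\sum_{(i,j)\in E}w_{ij}\,m(a_i,a_j).
$$

This is *MIN LABEL* for the cut genclause m, the d unary indicator genclauses, and all lists. When m is a metric it is the metric labeling problem of [KT02] for that metric. Theorem 1 gives the following.

**Theorem 3** *For every such table m and every ε > 0, the problem can be approximated in deterministic polynomial time within a factor α+ε, where α is the integrality gap of (LP) for m.*

### 4.2 Multiway cut with any number of terminals

For multiway cut, (LP) is the relaxation of Călinescu, Karloff and Rabani [CKR00]. Its gap is 12/11 for three terminals, and a matching algorithm is known [KKS+04]. For general k the gap is not known. Explicit roundings are given in [CKR00, KKS+04, SV14], among other papers. We now match the gap, up to ε, without knowing its value.

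A *partition cost* of arity r ≥ 2 is a non-negative rational function of the partition of {1,…,r} induced by the labels. It must vanish exactly on the partition with one class, and it must not increase when classes are merged. The genclauses of multiway cut, hypergraph multiway cut and hypergraph multiway partition are partition costs.

Fix a finite set of partition costs. With k labels and singleton lists (the terminals) it defines a labeling language. Let α_k be its gap and put α\* = sup_k α_k. This is finite by Section 2.1.

**Theorem 4** *For every finite set of partition costs and every ε > 0 there is a randomized algorithm that returns a labeling of cost at most (α\*+ε)·LP in expected polynomial time, with k part of the input. Moreover α\* ≤ α_d + O(1/log d).*

**PROOF.** Let d ≥ 2, and let g′ be the scheme of Theorem 2 for d labels, with ε ≤ 1. As in Lemma 2, Pr[g′(p) ≠ g′(q)] ≤ C‖p − q‖₁. In this proof C depends only on the partition costs, and not on d or k.

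Send each of the k labels i to an independent uniform bucket b(i) ∈ {1,…,d}. For a distribution p on the labels, let bp be the induced distribution on the buckets. Merging does not increase cost, so ĉ(bx) ≤ ĉ(x).

Draw θ from (1/d,1) with density 1/(θ ln d). Give p the least label i such that p(i) > θ and b(i) = g′(bp). If there is no such label, give p the label 1. Every terminal receives its own label.

Say that p and q are *split* if g′(bp) = g′(bq) but their labels differ. If no two points of x are split, then the partition induced by the labels is a merging of the partition induced by g′(bx). Its cost is then at most c(g′(bx)).

If p and q are split, then for some i the threshold θ lies between p(i) and q(i), and b(i) = g′(bp) = g′(bq). Fix θ and suppose that p(i) ≤ θ < q(i). Form p′ from bp by sending the mass p(i) to bucket 1 instead of b(i). Then g′(p′) is independent of b(i). Hence

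$$
\Pr[g'(bp)=b(i)]\le 1/d+C\,p(i)\le C\theta .
$$

Integrating over θ and summing over i, we find that p and q are split with probability at most C‖p − q‖₁/ln d. By Lemma 1(b), the expected cost on x is at most

$$
(\alpha_d+\varepsilon+C/\ln d)\,\hat c(x).
$$

Letting ε → 0 proves the second assertion.

For the algorithm, fix d with C/ln d ≤ ε. Treat the case LP = 0, reduce the weights and round the points as in Section 3.3. Here M is a sufficiently large constant, and T is polynomial in the size of the instance.

Draw b. Try all values of ι, all cells, and one θ from each interval between consecutive coordinate values. The best labeling that respects the terminals has expected reduced cost at most (α\*+Cε)·LP.

Fix a rational number between α\*+2Cε and α\*+3Cε. By Markov's inequality, the reduced cost is at most that mult, with probability Ω(ε), where the multiple is taken of LP. Repeat the draw of b until this happens. As before, the reduced cost is then the true cost. Rescaling ε finishes the proof. ∎

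By [MNRS08], under the Unique Games Conjecture it is NP-hard to approximate multiway cut within any constant factor below α\*. With Theorem 4, and assuming NP ⊄ BPP, α\* is then exactly the threshold for finding an approximate multiway cut.

## 5 Additional Remarks

(1) The program for Φ is a finite object that depends only on Γ and ε. Our proof obtains it from compactness and from (P3), and gives no bound on its size. The exponent of the running time depends on Γ and ε. We do not determine the numerical value of any gap.

(2) Lemma 3 is a randomized relative of the density theorem for polyhedral partitions of Braides, Conti and Garroni [BCG17]. The random seams use the shifting idea of Hochbaum and Maass [HM85]. Extending a map from a subset by means of randomly placed Whitney blocks is familiar from Lee and Naor [LN05]. That method loses a constant factor or more. We avoid the loss by filling the blocks with conditioned copies of the ideal rounding.

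(3) The restriction to separating genclauses enters through Lemma 1(b): the points of a clause with small fractional cost are close together. Genclauses such as a > b and ab in [HP00] can have fractional cost zero on distant points, and our construction need not preserve such relations. We do not settle whether the gap of (LP) can be matched in polynomial time for every finite set of genclauses.

## References

[AFP00] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

[BCG17] A. Braides, S. Conti and A. Garroni. Density of polyhedral partitions. *Calculus of Variations and Partial Differential Equations*, 56, 2017.

[CKR00] G. Călinescu, H. Karloff and Y. Rabani. An improved approximation algorithm for multiway cut. *Journal of Computer and System Sciences*, 60, 2000.

[DHL25] I. DeHaan, N. Huang and E. Lee. On the constant-factor approximability of minimum cost constraint satisfaction problems. arXiv:2507.08693, 2025.

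[DJP+94] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23, 1994.

[DKM18] V. Dalmau, A. Krokhin and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. *Journal of Computer and System Sciences*, 97, 2018. arXiv:1610.01019.

[EOS86] H. Edelsbrunner, J. O'Rourke and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15, 1986.

[EVW13] A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *Proceedings of SODA*, 2013. Revised version, 2015.

[HM85] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

[HP00] D. S. Hochbaum and A. Pathria. Approximating a generalization of MAX 2SAT and MIN 2SAT. *Discrete Applied Mathematics*, 107, 2000.

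[KKS+04] D. R. Karger, P. Klein, C. Stein, M. Thorup and N. E. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Mathematics of Operations Research*, 29, 2004.

[KMTV11] A. Kumar, R. Manokaran, M. Tulsiani and N. K. Vishnoi. On LP-based approximability for strict CSPs. In *Proceedings of SODA*, 2011.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

[LN05] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

[MNRS08] R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proceedings of STOC*, 2008.

[Ope26] OpenAI. Preprint announcing a proof of the Unique Games Conjecture. github.com/openai/math, 2026.

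[RS09] P. Raghavendra and D. Steurer. How to round any CSP. In *Proceedings of FOCS*, 2009.

[SV14] A. Sharma and J. Vondrák. Multiway cut, pairwise realizable distributions, and descending thresholds. In *Proceedings of STOC*, 2014.
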